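# Long range search for maximum likelihood in finite exponential families with Markov chain Monte Carlo gradients

Claude

*Autonomous unpublished manuscript*

**Abstract:** Okabayashi and Geyer proved that a line search using only exact first derivatives drives the log likelihood gradient of a finite exponential family to zero. They left open the case where the gradient is estimated by Markov chain Monte Carlo (MCMC). We settle this case for a safeguarded form of their search: step sizes are bounded by an arbitrary constant, steepest ascent is used at long range, and every chain starts at the observed data. We assume that the sampler's expected hitting times grow at most exponentially in the parameter, as holds for the usual Metropolis–Hastings and Gibbs samplers. Prescribed Monte Carlo sample sizes $m_k$ then drive the gradient to zero almost surely in every such problem if and only if $\log m_k/\log k\to\infty$. In that case the log likelihood is within $O(1/k)$ of its supremum after $k$ iterations, whether or not the maximum likelihood estimator (MLE) exists. For nondecreasing sample sizes we also find the exact condition for convergence in every such problem with a unique MLE. The search uses no projection and no decreasing step size sequence.

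**Keywords and phrases:** Markov chain Monte Carlo, exponential families, line search, stochastic approximation, perceptron cycling theorem.

## 1. Introduction

Exponential families on large finite sample spaces, such as Ising models and exponential random graph models, are standard models for dependent data. Their likelihoods usually cannot be evaluated. The gradient of the log likelihood, however, is the difference between an observed and an expected statistic, and so can be estimated by MCMC.

Okabayashi and Geyer [15] therefore proposed a line search $\eta_{k+1}=\eta_k+\alpha_kp_k$ that uses only gradients of the log likelihood $\ell$. Their main result [15, Theorem 3.1] concerns a finite sample space. It says that $\nabla\ell(\eta_k)\to0$ if the cosine of the angle between $p_k$ and $\nabla\ell(\eta_k)$ is at least some $\delta>0$ and, for a fixed $0<c<1$,

$$0\le\nabla\ell(\eta_k+\alpha_kp_k)^Tp_k\le c\,\nabla\ell(\eta_k)^Tp_k. \tag{1}$$

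The theorem gives no rate. It also requires exact gradients, which are unavailable in the models that motivate it. Convergence with MCMC gradients is the first open problem in [15, Section 6].

The difficulty is that samplers slow down as the parameter grows. An inaccurate gradient can move the search to a point where the next gradient is less accurate still, and increasing the sample size need not catch up. We determine how fast it must increase.

### 1.1. Convergence theory for MCMC parameter estimation

The method of Geyer and Thompson [9] maximizes an importance sampling approximation to the likelihood. It is consistent, but can need enormous samples from a poor starting value. This was a motivation for [15].

For stochastic approximation without projection, Younes [20] proved convergence to an existing MLE using step sizes of order $1/k$ with a sufficiently small, model-dependent constant. He also showed that loss of ergodicity can make such recursions fail [21]. General results use reprojection [1] or expanding projections [2]. They allow general state spaces and one transition per iteration. They proceed by confining the iterates to a compact set, which is incompatible with maximizing the likelihood when the MLE does not exist. Domke [6] gives complexity bounds for gradient ascent projected onto a set of fast-mixing parameters.

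Starting each chain at the data is the idea of Hinton's contrastive divergence [12]. The analyses in [10, 13] assume a compact parameter set and a mixing bound that is uniform over it.

Stochastic line searches are analyzed in [5, 16]. These methods use function values or estimates of them. They also assume that, wherever the search goes, the gradient estimate is accurate with a fixed probability. In our setting that accuracy has to be proved.

### 1.2. Algorithm overview

Let $y$ be the observed data and $g$ the natural statistic. A *schedule* is a deterministic sequence of positive integers $m_0,m_1,\ldots$. In iteration $k$, a *run* at the parameter value $\xi$ simulates a fresh chain $Y_0=y,Y_1,\ldots,Y_{m_k}$ from the sampler for $\xi$ and returns

$$\widehat G(\xi)=g(y)-\frac1{m_k}\sum_{i=1}^{m_k}g(Y_i).$$

Throughout, fix $0<c<1$, $0<\delta\le1$ and a maximum step size $b>0$. Also fix positive integers $J_k\to\infty$ and nondecreasing radii $R_k\ge0$, with both sequences $o(\log k)$. These choices are otherwise arbitrary and need no knowledge of the model.

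Choose any $\eta_0$. For $k=0,1,\ldots$, do the following.

1. Make a run at $\eta_k$ and call the result $G_k$.
2. By any measurable rule based on the past, choose $p_k$ with $\|p_k\|=\|G_k\|$ and $G_k^Tp_k\ge\delta\|G_k\|^2$. If $\|\eta_k-\eta_0\|\ge R_k$, take $p_k=G_k$.
3. Make a run at $\eta_k+bp_k$. If $\widehat G(\eta_k+bp_k)^Tp_k\ge0$, set $\alpha_k=b$.
4. Otherwise bisect $[0,b]$, making one run at $\eta_k+\alpha p_k$ for each midpoint $\alpha$. Accept $\alpha_k=\alpha$ if
$$0\le\widehat G(\eta_k+\alpha p_k)^Tp_k\le c\,G_k^Tp_k. \tag{2}$$
If the first inequality fails, keep the left half of the interval. If the second fails, keep the right half. If $J_k$ midpoints are rejected, let $\alpha_k$ be the last of them.
5. Set $\eta_{k+1}=\eta_k+\alpha_kp_k$.

Condition (2) is (1) with estimated gradients. An iteration uses at most $J_k+2$ runs, and $b2^{-J_k}\le\alpha_k\le b$. We have added three safeguards to the search of [15]: the bound $b$, the initial state $y$, and steepest ascent at long range. Section 5.3 shows that none of them can simply be dropped.

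## 2. Background exponential family theory

Let $\mathcal Y$ be finite, let $\mu$ be a finite measure giving positive mass to each of its points, and let $g:\mathcal Y\to\mathbb R^d$ be nonconstant. Put $a_x=g(x)-g(y)$ and $D=\max_x\|a_x\|$. The log likelihood and the distributions of the family are

$$\ell(\eta)=-\log\sum_x\mu(x)e^{\langle a_x,\eta\rangle},\qquad P_\eta(x)=\mu(x)e^{\langle a_x,\eta\rangle+\ell(\eta)},\qquad\eta\in\mathbb R^d.$$

Thus $\nabla\ell(\eta)=-\mathrm E_\eta a_Y$ and $\nabla^2\ell(\eta)=-\operatorname{Var}_\eta a_Y$. The gradient and its estimates have norm at most $D$, and the gradient is $D^2$-Lipschitz. The family is *minimal* if the $a_x$ span $\mathbb R^d$.

Since $\ell\le-\log\mu(y)$, the *gap* $\Delta(\eta)=\sup\ell-\ell(\eta)$ is finite. It equals the Kullback–Leibler divergence $\mathrm{KL}(\widehat P\,\|\,P_\eta)$, where $\widehat P$ is the MLE in the Barndorff-Nielsen completion [3, 8]. Considering a gradient step of size $D^{-2}$ shows that

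$$\|\nabla\ell(\eta)\|^2\le2D^2\Delta(\eta). \tag{3}$$

A *sampler* is a family of transition matrices $Q_\eta$, measurable in $\eta$, with $P_\eta Q_\eta=P_\eta$. Stationarity gives $P_\eta(y)Q_\eta^i(y,x)\le P_\eta(x)$ for every $i$, that is,

$$Q_\eta^i(y,x)\le\frac{\mu(x)}{\mu(y)}e^{\langle a_x,\eta\rangle}. \tag{4}$$

Let $H(\eta)$ be the maximum, over initial states, of the expected time for the chain $Q_\eta$ to hit $y$. We call the sampler *tame* if, for some $\kappa>0$,

$$H(\eta)\le e^{\kappa(1+\|\eta\|)}\qquad\text{for all }\eta. \tag{5}$$

The algorithm does not use $\kappa$, and no continuity in $\eta$ is required.

To verify (5), it suffices that $Q_\eta(x,x')\ge e^{-\kappa_0(1+\|\eta\|)}$ along the edges of a fixed strongly connected graph on $\mathcal Y$. Every block of $|\mathcal Y|$ steps then hits $y$ with probability at least $e^{-|\mathcal Y|\kappa_0(1+\|\eta\|)}$. All ratios $P_\eta(x')/P_\eta(x)$ are at least a constant times $e^{-2D\|\eta\|}$. Hence Metropolis–Hastings with a fixed irreducible proposal having symmetric support is tame. So are the random and systematic scan Gibbs samplers on a product space.

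## 3. Long range search with MCMC gradients

The first theorem concerns the gradient and the second concerns the MLE. A *problem* consists of a family as in Section 2, an observation, a tame sampler, a starting point and a rule for choosing directions in step 2. Constants in almost sure $O(\cdot)$ statements may be random. The positive statements are proved in Appendix A, and necessity is shown in Section 5.

**Theorem 3.1** (Zero gradient attainment with MCMC)**.** *Consider the search of Section 1.2.*

*(a) For each problem there is an $r_0$, depending only on the vectors $a_x$ and on $\kappa$, such that if $m_k\ge k^{r_0}$ for all large $k$, then almost surely*

$$\Delta(\eta_k)=O(1/k),\qquad\|\nabla\ell(\eta_k)\|=O(k^{-1/2}). \tag{6}$$

*The MLE need not exist.*

*(b) A schedule gives $\nabla\ell(\eta_k)\to0$ almost surely in every problem if and only if*

$$\lim_{k\to\infty}\frac{\log m_k}{\log k}=\infty. \tag{7}$$

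*In that case (6) holds almost surely in every problem.*

A single schedule, such as one of order $k^{\log\log k}$, therefore serves all problems, while no polynomial schedule does.

**Theorem 3.2.** *Consider the search of Section 1.2 for problems in which the family is minimal and the MLE $\hat\eta$ exists.*

*(a) If $m_k\ge k^{r_0}$ for all large $k$, then $\eta_k\to\hat\eta$ almost surely. If also $m_{k+1}/m_k\to1$, then almost surely*

$$\|\eta_k-\hat\eta\|=O\Big(\sqrt{(\log k)/m_k}\Big).$$

*(b) A nondecreasing schedule gives $\eta_k\to\hat\eta$ almost surely in every such problem if and only if*

$$\lim_{k\to\infty}\frac{m_k}{\log k}=\infty\qquad\text{and}\qquad\limsup_{k\to\infty}\frac{\log m_k}{\log k}=\infty. \tag{8}$$

Both theorems rest on a bound that holds however inaccurate the gradient estimates are.

**Theorem 3.3** (Logarithmic growth without mixing)**.** *There is a constant $K$, depending only on the vectors $a_x$, with the following property. Take any schedule, any sampler (tame or not, irreducible or not), and any $0<\beta<1$. With probability at least $1-\beta$, the search of Section 1.2 satisfies*

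$$\|\eta_k\|\le\sqrt2\,(\|\eta_0\|+R_k)+K\left(b+\log\frac{\mu(\mathcal Y)(k+2)^2}{\beta\mu(y)}\right)\qquad\text{for all }k.$$

*In particular, $\limsup_k\|\eta_k\|/\log k\le2K$ almost surely.*

The idea is as follows. By (4), a chain started at the data spends almost no time in states with $\langle a_x,\eta_k\rangle$ much below $-\log k$. A steepest ascent step therefore resembles a perceptron update with a logarithmic margin. The perceptron cycling theorem [4, 14], which has also been applied to herding [7], says that perceptron iterates on a finite set of vectors stay bounded. We prove a form of it that allows a growing margin, averaged updates and rare violations. By (5), hitting times along the search then grow at most polynomially in $k$, and (7) outgrows them.

## 4. Refinements of the results

### 4.1. Search directions

If $R_k\to\infty$ and $\eta_k\to\hat\eta$, step 2 eventually permits every direction satisfying the angle condition. This includes rescaled conjugate gradient or Newton directions whenever they satisfy it.

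Under the stronger condition $(\log m_k)/k\to\infty$, (6) holds almost surely even if such directions are allowed everywhere and runs start at arbitrary states. Indeed, the trivial bound $\|\eta_k\|\le\|\eta_0\|+kbD$ and Lemma A.3 then make the gradient errors $O(1/k)$. The proof of (6) needs nothing more.

### 4.2. Exact gradients

A rate also holds under exactly the hypotheses of [15, Theorem 3.1], with no safeguards. Inequality (25) of [15] gives

$$\ell(\eta_{k+1})-\ell(\eta_k)\ge c(1-c)\delta^2D^{-2}\|\nabla\ell(\eta_k)\|^2.$$

With Lemma A.2 this is recursion (14) below without its error term, so (6) follows.

### 4.3. Total simulation cost

Take $m_k=\lceil\exp(k/\log(k+3))\rceil$, and let $n_k$ be the total number of transitions used to compute $\eta_k$. Comparison with a geometric series gives $\sum_{j<k}m_j=O(m_k\log k)$. Hence $m_{k-1}\le n_k=O(m_k\log^2k)$, and $\log\log n_k\sim\log k$. In the setting of Theorem 3.2 we obtain, almost surely,

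$$\|\eta_k-\hat\eta\|=O\big(n_k^{-1/2}(\log\log n_k)^{3/2}\big).$$

This is the ordinary Monte Carlo rate up to a power of an iterated logarithm.

## 5. Examples

In each example the states $x_1,x_2,\ldots$ form a path, and we list their statistics in order. The sampler is random walk Metropolis. It proposes a move left or right with probability $1/2$ each and rejects proposals off the path, so it is tame. Unless stated otherwise, $\mu$ is counting measure and $p_k=G_k$.

Write $\mathcal F_k$ for the history before iteration $k$. Write $\pi_k(x)$ for the fraction of $Y_1,\ldots,Y_{m_k}$ equal to $x$ in the run of step 1, so that $G_k=-\sum_x\pi_k(x)a_x$.

We use two observations. First, if $Q$ is reversible for $P$, Cauchy–Schwarz gives $Q^{2i}(y,y)=P(y)\sum_xQ^i(y,x)^2/P(x)\ge P(y)$. At least half of the times $1,\ldots,m_k$ are odd, so

$$\mathrm E[\pi_k(x)\mid\mathcal F_k]\ge\tfrac12P_{\eta_k}(y)\,Q_{\eta_k}(y,x). \tag{9}$$

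Second, consider a modified search in which certain moves are *forbidden*, meaning always rejected. Couple it with the true search by deciding each forbidden proposal with an independent uniform variable. Given the modified search, the two agree forever with probability $\prod(1-q)$, where $q$ ranges over the Metropolis acceptance probabilities of the forbidden proposals made. This product is positive if every $q<1$ and $\sum q<\infty$.

### 5.1. Example: Necessity of condition (7)

If (7) fails, there are $r>0$ and an infinite set $I$ with $m_k\le k^r$ for $k\in I$. Let $M=8(r+2)$ and take the statistics

$$(0,-1),\quad(0,0),\quad(1,0),\quad(0,-M),\quad(-1,0),$$

with $y=x_2$ and $\eta_0=0$. Write $\eta_k=(u_k,v_k)$. We show that $\nabla\ell(\eta_k)\to0$ has probability zero.

Here

$$G_k=\big(\pi_k(x_5)-\pi_k(x_3),\ \pi_k(x_1)+M\pi_k(x_4)\big),$$

so $v_k$ is nondecreasing and nonnegative. The first component of $\nabla\ell(\eta_k)$ has absolute value at least $2|\sinh u_k|/(3+2\cosh u_k)$. It therefore suffices to show that the event $E=\{u_k\to0\}$ is null.

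When $|u_k|\le1$ we have $P_{\eta_k}(y)\ge1/7$, and (9) gives

$$\mathrm E[\pi_k(x_1)\mid\mathcal F_k]\ge e^{-v_k}/28,\qquad\mathrm E[\pi_k(x_3)\mid\mathcal F_k]\ge1/80. \tag{10}$$

Also $\alpha_k\ge b2^{-J_k}\ge k^{-1/4}$ for large $k$. By Lemma A.5, almost surely on $E$ we have $v_k\ge\frac18\log k$ for all large $k$.

Suppose $k\in I$ and $v_k\ge\frac18\log k$. By (4), each of the runs in steps 1 and 3 visits $x_4$ with conditional probability at most $m_ke^{-Mv_k}\le k^{-2}$. By Borel–Cantelli, almost surely on $E$, for all large $k\in I$ neither run visits $x_4$, and so neither visits $x_5$. Both estimates then have a nonpositive first component and a nonnegative second component. Step 3 accepts, and $u_{k+1}=u_k-b\pi_k(x_3)$.

By (10), the event $\pi_k(x_3)\ge1/160$ has conditional probability at least $1/160$ when $|u_k|\le1$. By the conditional Borel–Cantelli lemma it occurs for infinitely many $k\in I$, almost surely on $E$. This is incompatible with $u_k\to0$, so $E$ is null.

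### 5.2. Example: Necessity of conditions (8)

Suppose the second condition fails, so that $m_k=O(k^r)$ for some $r>0$. Take the statistics

$$0,\quad-1,\quad-M,\quad1, \tag{11}$$

with $y=x_1$, $M=1+8(r+2)$ and $\eta_0=1$. The MLE exists because $0$ is interior to $[-M,1]$.

Forbid the move from $x_2$ to $x_3$. In the modified search all estimates are nonnegative, so step 3 always accepts and $\eta_{k+1}=\eta_k+b\pi_k(x_2)$. Applying (9) to the resulting two-state chain gives $\mathrm E[\pi_k(x_2)\mid\mathcal F_k]\ge e^{-\eta_k}/8$. By Lemma A.5, almost surely $\eta_k\ge\frac18\log k$ eventually. The acceptance probabilities of the forbidden proposals are less than one and sum to at most $\sum_k2m_ke^{-(M-1)\eta_k}<\infty$.

With positive probability, then, the true search satisfies $\eta_k\ge\frac18\log k$ eventually and diverges. This also shows that the order $\log k$ in Theorem 3.3 cannot be lowered.

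Now suppose the schedule is nondecreasing and the first condition fails, so that $m_k\le r\log k$ infinitely often. Take the statistics $-1,0,1$, with $y=x_2$ and $\mu=(w,1,w)$. Then $\hat\eta=0$. Choose $w>e^{1+b}$ so large that $\rho=1-e^{1+b}/w$ satisfies $\rho^{2r}\ge e^{-1/2}$.

A run of length $m$ at a point $|\xi|\le1+b$ moves at once to $x_3$ and stays there with probability at least $\rho^m/2$. Hence, if $|\eta_j|\le1$, then $\eta_{j+1}=\eta_j-b$ with conditional probability at least $\rho^{2m_j}/4$. For infinitely many $k$ we have $\sum_{j\le k}\rho^{2m_j}\ge k^{1/2}$. By the conditional Borel–Cantelli lemma, $\eta_k\to0$ has probability zero.

### 5.3. Example: Removing a safeguard

*No bound on the step size.* In the family (11), $G_0>0$ with positive probability. As $\alpha\to\infty$, a run of any fixed length at $\eta_0+\alpha G_0$ stays at $y$ with probability tending to one. It then returns zero, so it satisfies (2) and suggests that the search is finished. Yet the true gradient there tends to $-1$.

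In the remaining two examples the MLE exists, and the schedule is any one with $m_k=O(e^{rk})$ for some $r>0$.

*Another initial state.* Take the statistics $-1,-M,0,1$, with $y=x_3$, $(M-1)b>r$ and $\eta_0=1$. Start every run at $x_1$. If leaving $x_1$ is forbidden, every estimate equals $1$ and $\eta_k=1+bk$. Since $\sum_k2m_ke^{-(M-1)(1+bk)}<\infty$, the true search diverges with positive probability. The same argument applies if the first run starts at $x_1$ and each later run starts where the preceding one ended.

*Arbitrary directions at long range.* Let $\delta\le1/\sqrt5$. Take the statistics $(0,M),(0,0),(M,0),(-M,-M)$, with $y=x_2$, $M>0$ and $bM^2>10r$. Use $p_k=M(-1,2)/\sqrt5$ when $G_k=(-M,0)$, use $p_k=M(2,-1)/\sqrt5$ when $G_k=(0,-M)$, and use $p_k=G_k$ otherwise. Forbid leaving $x_1$ and $x_3$. In the open positive quadrant, each run then returns $(-M,0)$ or $(0,-M)$ according to a fair coin.

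Consider the search driven by such coins everywhere. Its increments are independent and bounded. By symmetry $\alpha_k$ is independent of $p_k$, and $\mathrm E\alpha_k\ge b/2$. Both components of the mean increment are thus at least $bM/(4\sqrt5)>bM/10$.

Start at $(t,t)$ with $t$ large. By the strong law, with positive probability, for every $k$ all runs of iteration $k$ are made at points with both components at least $1+bMk/10$. On this event the forbidden acceptance probabilities sum to at most $\sum_k(J_k+2)m_ke^{-M(1+bMk/10)}<\infty$. Again the true search diverges with positive probability.

### 5.4. Example: The rate for the gap

Take the statistics $0,-1$ with $y=x_1$, and any schedule. Then $0\le G_k\le1$, and $\mathrm E[G_k\mid\mathcal F_k]\le e^{-\eta_k}$ by (4). Since $e^{bG_k}\le1+(e^b-1)G_k$, we get $\mathrm Ee^{\eta_{k+1}}\le\mathrm Ee^{\eta_k}+e^b-1$. Fatou's lemma gives $\liminf_ke^{\eta_k}/k<\infty$ almost surely. As $\Delta(\eta)=\log(1+e^{-\eta})$, the bound $O(1/k)$ in (6) cannot be replaced by $o(1/k)$.

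## 6. Discussion

With the three safeguards and a tame sampler, the conclusion of [15, Theorem 3.1] survives the replacement of exact gradients by MCMC estimates, and it comes with a rate. The user needs no bound on the MLE, the curvature or the mixing time, and need not know whether the MLE exists.

The convergence results are asymptotic. Our value of $K$ is at least exponential in $d$, so $r_0$ is not a practical recommendation. Finiteness of the sample space is essential to our proof of Theorem 3.3, and we give no stopping rule.

The necessity statements concern the search of Section 1.2 with sample sizes fixed in advance. They are not lower bounds for all algorithms. For instance, runs of length $\lceil(k+2)^3e^{\|\xi\|^2}\rceil$ at the point $\xi$ also give (6), by the proof of Lemma A.3, although the cost of an iteration then depends on where the search has gone. How well one can do with sample sizes chosen from the confidence intervals of [15, Section 4.3] remains open.

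## Appendix A: Proofs

We first construct a Lyapunov norm for the perceptron argument. A weighted maximum of distances to subspaces is a device used by Yafaev [19] in many-body scattering theory.

**Lemma A.1.** *There are a norm $W$ and a constant $\gamma>0$, depending only on the $a_x$, such that $\|\eta\|\le W(\eta)\le\sqrt2\|\eta\|$ and the following holds. For every $\eta\ne0$ there is a vector $n$ with $\|n\|\le\sqrt2$ such that*

*(i) $\langle n,\eta\rangle=W(\eta)$, and $\langle n,\xi\rangle\le W(\xi)$ for all $\xi$;*

*(ii) if $\langle n,a_x\rangle<0$, then $\langle\eta,a_x\rangle\le-\gamma W(\eta)$.*

*Proof.* Let $\mathcal S$ be the finite collection of subspaces spanned by subsets of $\{a_x\}$, including $\{0\}$. Let $\sigma\in(0,D]$ be the least value of $\operatorname{dist}(a_x,S)$ over $S\in\mathcal S$ and $a_x\notin S$. Put

$$\tau=\frac{\sigma}{4D}\le\frac14,\qquad t_j=\tau^{d-j},\qquad w_j=\sqrt{1+t_j^2}\qquad(0\le j\le d),$$

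and define

$$W(\eta)=\max_{S\in\mathcal S}\ w_{\dim S}\operatorname{dist}(\eta,S).$$

This is a maximum of seminorms. The stated bounds hold because $\{0\}\in\mathcal S$ and $1\le w_j\le\sqrt2$.

Given $\eta\ne0$, let $S$ attain the maximum and let $j=\dim S$. Let $z\ne0$ be the projection of $\eta$ on $S^\perp$. Then $n=w_jz/\|z\|$ satisfies (i). From $\|\eta\|\le W(\eta)=w_j\|z\|$ we get $\|\eta-z\|\le t_j\|z\|$.

Let $a=a_x$ satisfy $\langle z,a\rangle<0$. Then $a\notin S$, so its projection $a'$ on $S^\perp$ has norm at least $\sigma$. Comparing $S$ with $S+\mathbb Ra\in\mathcal S$ gives

$$w_{j+1}^2\left(\|z\|^2-\frac{\langle z,a\rangle^2}{\|a'\|^2}\right)\le w_j^2\|z\|^2.$$

Therefore

$$\langle z,a\rangle^2\ge\sigma^2\|z\|^2\,\frac{t_{j+1}^2-t_j^2}{1+t_{j+1}^2}\ge\tfrac14\sigma^2t_{j+1}^2\|z\|^2=(2Dt_j\|z\|)^2.$$

It follows that

$$\langle\eta,a\rangle=\langle z,a\rangle+\langle\eta-z,a\rangle\le-2Dt_j\|z\|+Dt_j\|z\|\le-\frac{D\tau^d}{\sqrt2}\,W(\eta).$$

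This is (ii) with $\gamma=D\tau^d/\sqrt2$. □

*Proof of Theorem 3.3.* Use the notation $\pi_k$ and $\mathcal F_k$ of Section 5, and set

$$\lambda_k=\log\frac{\mu(\mathcal Y)(k+2)^2}{\beta\mu(y)},\qquad Z_k=\sum_{x:\ \langle a_x,\eta_k\rangle\le-\lambda_k}\pi_k(x).$$

By (4), $\mathrm E[Z_k\mid\mathcal F_k]\le\beta(k+2)^{-2}$. Markov's inequality shows that $\sum_kZ_k\le1$ with probability at least $1-\beta$.

Define the nondecreasing sequence

$$h_k=\max\big\{\sqrt2(\|\eta_0\|+R_k+bD),\ (\lambda_k+bD^2)/\gamma\big\}.$$

We claim that

$$W(\eta_{k+1})\le\max\big\{h_k,\ W(\eta_k)+\sqrt2\,bDZ_k\big\}. \tag{12}$$

Suppose $W(\eta_{k+1})>h_k$. Since $\|\eta_{k+1}-\eta_k\|\le bD$, we must have $\|\eta_k-\eta_0\|\ge R_k$. Hence $p_k=G_k=-\sum_x\pi_k(x)a_x$.

Let $n$ be the vector given by Lemma A.1 at $\eta_{k+1}$. If $\langle n,a_x\rangle<0$, then

$$\langle\eta_k,a_x\rangle\le-\gamma W(\eta_{k+1})+bD^2\le-\lambda_k,$$

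so $x$ is one of the states counted in $Z_k$. Consequently

$$W(\eta_{k+1})=\langle n,\eta_k\rangle-\alpha_k\sum_x\pi_k(x)\langle n,a_x\rangle\le W(\eta_k)+\sqrt2\,bDZ_k,$$

which proves (12).

By induction, $\|\eta_k\|\le W(\eta_k)\le h_k+\sqrt2\,bD\sum_{j<k}Z_j$. The first assertion follows with $K=2\sqrt2D+(1+D^2)/\gamma$. The second follows because $R_k=o(\log k)$ and $\beta$ is arbitrary. □

The next lemma bounds the gap by the gradient. It separates the support of $\widehat P$ from its complement, as Wang [17] does for the Sinkhorn algorithm.

**Lemma A.2.** *There is an $\omega>0$ such that $\|\nabla\ell(\eta)\|\ge\omega\min\{\Delta(\eta),1\}$ for all $\eta$. If the family is minimal and $\hat\eta$ exists, then $\{\Delta\le1\}$ is bounded, and $\omega$ can be chosen so that also*

$$\|\nabla\ell(\eta)\|^2\ge\omega\min\{\Delta(\eta),1\},\qquad\Delta(\eta)\ge\omega\min\{\|\eta-\hat\eta\|^2,1\}.$$

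*Proof.* Let $\Phi$ be the face of the polytope $\operatorname{conv}\{a_x\}$ that contains $0$ in its relative interior. Put $F=\{x:a_x\in\Phi\}$ and $V=\operatorname{span}\Phi$. Faces of polytopes are exposed, so there is a vector $\nu$ with $\langle\nu,a_x\rangle=0$ on $F$ and $\langle\nu,a_x\rangle\le-1$ off $F$. Take $\nu=0$ if $F=\mathcal Y$.

Write $f=-\ell$ and $f_F(\eta)=\log\sum_{x\in F}\mu(x)e^{\langle a_x,\eta\rangle}$. The function $f_F$ depends only on the projection $\bar\eta$ of $\eta$ on $V$. On $V$ it is coercive and has positive definite Hessian, because $0$ is interior to $\Phi$ in $V$. Let $\zeta$ be its minimizer in $V$. Since $f\ge f_F$ and $f(\zeta+s\nu)\to f_F(\zeta)$ as $s\to\infty$, we have $\inf f=f_F(\zeta)$.

Let $\omega_0>0$ bound the Hessian of $f_F|_V$ from below on the unit ball about $\zeta$, with $\omega_0=1$ if $V=\{0\}$. Put $t=\|\bar\eta-\zeta\|$. Convexity along rays from $\zeta$ and the upper Hessian bound $D^2$ give

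$$\|\nabla f_F(\eta)\|\ge\omega_0\min\{t,1\},\qquad\tfrac12\omega_0\min\{t^2,1\}\le f_F(\eta)-f_F(\zeta)\le\tfrac12D^2t^2. \tag{13}$$

Let $q=P_\eta(\mathcal Y\setminus F)$. The gradients $\nabla f$ and $\nabla f_F$ are the mean of $a_Y$ and its conditional mean given $F$. Hence

$$q\le-\langle\nu,\nabla f\rangle\le\|\nu\|\|\nabla f\|,\qquad\|\nabla f_F\|\le\|\nabla f\|+2Dq.$$

If $\|\nabla f\|$ is below a sufficiently small positive constant, then $q\le1/2$ and $\|\nabla f_F\|<\omega_0$. In that case (13) gives $t\le\|\nabla f_F\|/\omega_0$ and $t<1$, so

$$\Delta(\eta)=f_F(\eta)-f_F(\zeta)-\log(1-q)\le\tfrac12D^2t^2+2q\le C\|\nabla f\|$$

for a constant $C$. For larger $\|\nabla f\|$ the first assertion is immediate.

If $\hat\eta$ exists, then $q=0$ at $\hat\eta$, so $F=\mathcal Y$ and $f=f_F$. Minimality gives $V=\mathbb R^d$ and $\zeta=\hat\eta$. The remaining assertions follow from coercivity and (13). □

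The following accuracy bound uses the standard Poisson equation argument; compare [11].

**Lemma A.3.** *For a tame sampler, almost surely, for all large $k$, every run of iteration $k$ satisfies*

$$\|\widehat G(\xi)-\nabla\ell(\xi)\|\le8D\,H(\xi)\sqrt{6d(\log k)/m_k},$$

*where $\xi$ is the point at which the run is made. This holds whatever the initial states of the runs.*

*Proof.* Condition on the history before a run, and write $Q=Q_\xi$, $H=H(\xi)$ and $m=m_k$. Let $\varphi$ be a component of $g-\mathrm E_\xi g(Y)$, so that $|\varphi|\le2D$. With $T=\min\{i\ge0:Y_i=y\}$, set

$$\psi(x)=\mathrm E\Big[\sum_{0\le i<T}\varphi(Y_i)\ \Big|\ Y_0=x\Big].$$

Then $|\psi|\le2DH$, and $\psi-Q\psi=\varphi$ off $y$. Both sides of this equation have $P_\xi$-mean zero, so it holds at $y$ too. Thus

$$\sum_{i=1}^m\varphi(Y_i)=\sum_{i=1}^m\big[\psi(Y_i)-Q\psi(Y_{i-1})\big]+Q\psi(Y_0)-Q\psi(Y_m).$$

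The bracketed terms are martingale differences bounded by $4DH$, and the remainder is also bounded by $4DH$. By Azuma's inequality, for $s\ge1$ the left side exceeds $8DHs\sqrt m$ in absolute value with probability at most $2e^{-s^2/2}$.

Take $s=\sqrt{6\log k}$. Summing over components and runs, the claimed bound fails in iteration $k\ge2$ with probability at most $2d(J_k+2)k^{-3}$. The Borel–Cantelli lemma finishes the proof. □

Write $\Delta_k=\Delta(\eta_k)$, and let $\epsilon_k$ be the largest error $\|\widehat G(\xi)-\nabla\ell(\xi)\|$ among the runs of iteration $k$. We next carry these errors through the classical line search argument of [15, 18].

**Lemma A.4.** *There are deterministic constants $A_1,A_2>0$ such that, for all large $k$,*

$$\Delta_{k+1}\le\Delta_k-A_1\|\nabla\ell(\eta_k)\|^2+A_2\epsilon_k^2.$$

*Proof.* Put $N=\|G_k\|$, $s=G_k^Tp_k\ge\delta N^2$ and $\theta=\min\{c,1-c\}/4\le1/8$.

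First suppose $\epsilon_k<\theta\delta N$. The slope $\phi(\alpha)=\nabla\ell(\eta_k+\alpha p_k)^Tp_k$ is nonincreasing and $D^2N^2$-Lipschitz. Each estimate of it has error at most $\epsilon_kN\le\theta s$. In particular $\phi(0)\ge(1-\theta)s$.

If all $J_k$ midpoints were rejected, the final interval would have length $b2^{-J_k}$. We would have $\phi\ge(c-\theta)s$ at its left end and $\phi\le\theta s$ at its right end. This implies $c\delta/2\le D^2b2^{-J_k}$, which is false for large $k$. So the step is accepted in step 3 or by (2), and in either case $\phi(\alpha_k)\ge-\epsilon_kN$.

If the step is accepted by (2), then

$$D^2N^2\alpha_k\ge\phi(0)-\phi(\alpha_k)\ge(1-c-2\theta)s\ge\tfrac12(1-c)\delta N^2.$$

In both cases, therefore, $\alpha_k\ge\alpha_*=\min\{b,(1-c)\delta/(2D^2)\}$. On $[0,\alpha_*]$ we have $\phi\ge(1-\theta)s-\delta N^2/2\ge\delta N^2/4$. On $[\alpha_*,\alpha_k]$ we have $\phi\ge-\epsilon_kN$. Integrating,

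$$\Delta_k-\Delta_{k+1}\ge\frac{\alpha_*\delta}{4}N^2-b\epsilon_kN\ge\frac{\alpha_*\delta}{8}N^2-\frac{2b^2}{\alpha_*\delta}\epsilon_k^2.$$

The claim follows from $N^2\ge\frac12\|\nabla\ell(\eta_k)\|^2-\epsilon_k^2$.

Now suppose $\epsilon_k\ge\theta\delta N$. Then $\|\nabla\ell(\eta_k)\|\le N+\epsilon_k$ and $\|\eta_{k+1}-\eta_k\|\le bN$ are both at most constant multiples of $\epsilon_k$. By the Lipschitz bound on the gradient, $|\Delta_{k+1}-\Delta_k|$ is at most a constant multiple of $\epsilon_k^2$. The claim holds after enlarging $A_2$. □

*Proof of Theorem 3.1.* Work on the event of probability one on which the conclusion of Lemma A.3 and the last assertion of Theorem 3.3 hold. Every run of iteration $k$ is made within $bD$ of $\eta_k$. By (5), it has $H(\xi)\le k^{2K\kappa+o(1)}$. Put $r_0=4K\kappa+3$. For any schedule, Lemma A.3 then gives

$$\epsilon_k^2\le k^{r_0-2}/m_k\qquad\text{for all large }k.$$

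Suppose $m_k\ge k^{r_0}$ eventually. By Lemmas A.2 and A.4, there is an $A\in(0,1/2]$ such that, for all large $k$,

$$\Delta_{k+1}\le\Delta_k-A\min\{\Delta_k,1\}^2+A_2k^{-2}. \tag{14}$$

Summing shows that $\sum_k\min\{\Delta_k,1\}^2<\infty$, so $\Delta_k\to0$.

Choose $B\ge1$ with $AB^2\ge B+A_2$. Choose $k_0\ge B$ such that $\Delta_{k_0}\le1$ and (14) holds for $k\ge k_0$. We show by induction that $\Delta_k\le B/j$ for $k\ge k_0$, where $j=k-k_0+B\le k$. This is true at $k_0$. Since $t\mapsto t-At^2$ is nondecreasing on $[0,1]$, the induction step is

$$\Delta_{k+1}\le\frac Bj-\frac{AB^2-A_2}{j^2}\le\frac Bj-\frac B{j^2}\le\frac B{j+1}.$$

Thus $\Delta_k=O(1/k)$, and (3) gives the gradient bound. This proves (a).

Condition (7) implies the hypothesis of (a) for every $r_0$, so it is sufficient. Section 5.1 shows that it is necessary. □

*Proof of Theorem 3.2.* Work on the same event. By Lemmas A.2 and A.4, there is an $A\in(0,1/2]$ such that, for all large $k$,

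$$\Delta_{k+1}\le\Delta_k-A\min\{\Delta_k,1\}+A_2\epsilon_k^2. \tag{15}$$

When $\Delta_k\le1$, all runs of iteration $k$ are made in a fixed bounded set, on which $H$ is bounded. Lemma A.3 then gives a constant $C$ such that, for all large $k$,

$$\Delta_k\le1\quad\Longrightarrow\quad\Delta_{k+1}\le(1-A)\Delta_k+C(\log k)/m_k. \tag{16}$$

(a) Theorem 3.1 gives $\Delta_k\to0$, so $\eta_k\to\hat\eta$ by Lemma A.2. If $m_{k+1}/m_k\to1$, then (16) eventually gives

$$m_{k+1}\Delta_{k+1}\le(1-A/2)\,m_k\Delta_k+2C\log k.$$

Hence $m_k\Delta_k=O(\log k)$, and Lemma A.2 gives the rate.

(b) Assume (8). Since $(\log k)/m_k\to0$, implication (16) shows that if $\Delta_k\le1$ at one sufficiently large $k$, then this persists and $\Delta_k\to0$. It remains to find such a $k$.

There are arbitrarily large $k$ with $m_k\ge(2k)^{r_0}$. For $k\le j\le2k$, monotonicity gives $m_j\ge j^{r_0}$. If $k$ is large, the error bound in the preceding proof yields $A_2\epsilon_j^2\le A_2j^{-2}\le A/2$.

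If $\Delta_j>1$ throughout this range, then (15) gives $0\le\Delta_{2k}\le\Delta_k-Ak/2$. But Theorem 3.3 gives $\Delta_k\le\Delta_0+D\|\eta_k-\eta_0\|=O(\log k)$, a contradiction for large $k$. Thus $\Delta_k\to0$ and $\eta_k\to\hat\eta$. Section 5.2 shows that both conditions in (8) are necessary. □

Finally, we prove the growth lemma used in the examples.

**Lemma A.5.** *Let $v_k\ge0$ be nondecreasing and $\mathcal F_k$-measurable, and let $X_k\in[0,1]$ be $\mathcal F_{k+1}$-measurable. Suppose $v_{k+1}-v_k\ge k^{-1/4}X_k$ for all large $k$. Almost surely on the event that $\mathrm E[X_k\mid\mathcal F_k]\ge e^{-v_k}/28$ eventually, we have $v_k\ge\frac18\log k$ eventually.*

*Proof.* By Azuma's inequality and Borel–Cantelli, almost surely

$$\sum_{k/2\le j<k}\big(X_j-\mathrm E[X_j\mid\mathcal F_j]\big)\ge-k^{3/4}$$

for all large $k$. On the stated event, suppose $v_k<\frac18\log k$ for a large $k$. By monotonicity, the conditional means in this sum total at least $k^{7/8}/84$. Then $v_k\ge k^{-1/4}(k^{7/8}/84-k^{3/4})$, which exceeds $\frac18\log k$ for large $k$. This is a contradiction. □

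## References

[1] Andrieu, C., Moulines, E. and Priouret, P. (2005). Stability of stochastic approximation under verifiable conditions. *SIAM Journal on Control and Optimization* **44** 283–312.

[2] Andrieu, C. and Vihola, M. (2014). Markovian stochastic approximation with expanding projections. *Bernoulli* **20** 545–585.

[3] Barndorff-Nielsen, O. (1978). *Information and Exponential Families in Statistical Theory*. Wiley.

[4] Block, H. D. and Levin, S. A. (1970). On the boundedness of an iterative procedure for solving a system of linear inequalities. *Proceedings of the American Mathematical Society* **26** 229–235.

[5] Cartis, C. and Scheinberg, K. (2018). Global convergence rate analysis of unconstrained optimization methods based on probabilistic models. *Mathematical Programming* **169** 337–375.

[6] Domke, J. (2015). Maximum likelihood learning with arbitrary treewidth via fast-mixing parameter sets. *Advances in Neural Information Processing Systems* **28** 874–882.

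[7] Gelfand, A., Chen, Y., van der Maaten, L. and Welling, M. (2010). On herding and the perceptron cycling theorem. *Advances in Neural Information Processing Systems* **23**.

[8] Geyer, C. J. (2009). Likelihood inference in exponential families and directions of recession. *Electronic Journal of Statistics* **3** 259–289.

[9] Geyer, C. J. and Thompson, E. A. (1992). Constrained Monte Carlo maximum likelihood for dependent data. *Journal of the Royal Statistical Society, Series B* **54** 657–699.

[10] Glaser, P., Huang, K. H. and Gretton, A. (2024). Near-optimality of contrastive divergence algorithms. *Advances in Neural Information Processing Systems* **37**. arXiv:2510.13438.

[11] Glynn, P. W. and Ormoneit, D. (2002). Hoeffding's inequality for uniformly ergodic Markov chains. *Statistics & Probability Letters* **56** 143–146.

[12] Hinton, G. E. (2002). Training products of experts by minimizing contrastive divergence. *Neural Computation* **14** 1771–1800.

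[13] Jiang, B., Wu, T.-Y., Jin, Y. and Wong, W. H. (2018). Convergence of contrastive divergence algorithm in exponential family. *Annals of Statistics* **46** 3067–3098.

[14] Minsky, M. and Papert, S. (1969). *Perceptrons*. MIT Press.

[15] Okabayashi, S. and Geyer, C. J. (2012). Long range search for maximum likelihood in exponential families. *Electronic Journal of Statistics* **6** 123–147.

[16] Paquette, C. and Scheinberg, K. (2020). A stochastic line search method with expected complexity analysis. *SIAM Journal on Optimization* **30** 349–376.

[17] Wang, G. (2026). Sharp $O(1/k)$ convergence rate for the Sinkhorn algorithm via a local analysis. arXiv:2606.28973.

[18] Wolfe, P. (1969). Convergence conditions for ascent methods. *SIAM Review* **11** 226–235.

[19] Yafaev, D. (1993). Radiation conditions and scattering theory for $N$-particle Hamiltonians. *Communications in Mathematical Physics* **154** 523–554.

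[20] Younes, L. (1988). Estimation and annealing for Gibbsian fields. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques* **24** 269–294.

[21] Younes, L. (1999). On the convergence of Markovian stochastic algorithms with rapidly decreasing ergodicity rates. *Stochastics and Stochastics Reports* **65** 177–228.
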